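# The exact price of distribution-free quantile segmentation with many change-points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale quantile segmentation bounds the probability of reporting too many segments, assuming only independence. We determine how much signal this guarantee costs. Power is measured under i.i.d. noise, for step signals with segments of length at least $\ell=o(n)$, jumps of size at least $\Delta\to0$, and at most $(n/\ell)^\kappa$ change-points, where $0<\kappa\le1$. The noise may have any continuous distribution function with interval support and a positive derivative at the target quantile. Among all procedures with the guarantee, the sharp threshold for $\ell\Delta^2/\log(n/\ell)$ at which the number of segments can be recovered is

$$\max\Big\{\frac{2(1+\sqrt\kappa)^2}{I},\ \frac{16\kappa}{I},\ \frac{4\kappa}{J}\Big\}.$$

Here $I$ is the Fisher information of an observation and $J$ that of its sign. The first two terms form the threshold of an oracle that knows the noise law and gives no guarantee. Thus the guarantee is free whenever the sign efficiency $J/I$ is at least $1/4$, and for $\kappa=1$ only then. One procedure attains the threshold without knowing the noise law or the signal class. For normal noise we also treat jumps of fixed size. Error control holds at every sample size, while optimality is asymptotic. We do not give a fast algorithm.

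## 1 Introduction

A method that divides a data sequence into segments should not invent changes, even when the noise is skewed, heavy-tailed or varying over time. *Multiscale quantile segmentation* (MQS), due to Jula Vanegas, Behr and Munk (2022), achieves this in the following model. For $g\in\mathbb R^n$, call $i\ge2$ a *change-point* if $g_i\neq g_{i-1}$, and let $S(g)$ be the number of segments.

**Model 1** (Quantile segment regression, QSR). Let $\beta\in(0,1)$. The observations $Z_1,\dots,Z_n$ are independent, and $\mathbb P(Z_i\le\vartheta_i)=\beta$ for an unknown $\vartheta\in\mathbb R^n$.

A *selector* $\hat S$ is an estimator of $S(\vartheta)$. It has *level $\alpha$* if

$$\mathbb P\big(\hat S>S(\vartheta)\big)\le\alpha\quad\text{for every distribution in the QSR-model.}\tag{1}$$

MQS obtains (1) by testing each candidate $g$ through the signs $\mathbb 1\{Z_i\le g_i\}$. Its authors argue that, in so large a model, these signs contain all the information about $g$. They give a condition for consistency and show that it is optimal up to constants. The cost of robustness lies in these constants. Classical theory suggests that the sample must grow by the inverse efficiency of the sign test. Under normal noise this factor is $\pi/2$ for the median and about $14$ for the first percentile.

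We show that the true cost is smaller, and often zero. We require (1) throughout Model 1, and measure power in the following submodel.

**Model 2** (Additive noise). Here $Z_i=\vartheta_i+\xi_i$, with $\xi_i$ i.i.d. Their distribution function $F$ is continuous, strictly increasing on $\{0<F<1\}$, and satisfies $F(0)=\beta$. The signal belongs to the class $\Sigma(\ell,\Delta,K)$ of vectors with segments of length at least $\ell$, jumps of absolute size at least $\Delta$, and at most $K$ change-points.

We write $N=n/\ell$ and $L=\log N$, and always take $K\le N$. The choice $K=N$ leaves the number of changes unrestricted.

**Example 1.1.** Let $K=N$ and $\Delta\to0$. The table gives the factor by which $\ell\Delta^2$ must exceed the amount needed by an oracle that knows $F$ and ignores (1). The entries are rounded and follow from the results below.

| Noise | $\beta$ | Sign efficiency | Best level $\alpha$ selector | MQS, at least |
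|---|---|---|---|---|
| Cauchy | 0.5 | 0.81 | 1 | 1.23 |
| normal | 0.5 | 0.64 | 1 | 1.57 |
| normal | 0.1 | 0.34 | 1 | 2.92 |
| normal | 0.01 | 0.072 | 3.48 | 13.9 |

The explanation is that finding changes and confirming them are different tasks, and only the second needs signs. To tell $K$ real changes from $K$ spurious ones, each change must have size $2\sqrt{2\log K}$ in standard errors. A candidate with too few segments, however, has to be refuted in only one place. If that place is known, the test needs no correction for multiplicity. It only needs a type II error of smaller order than $1/K$, and size $\sqrt{2\log K}$ is enough for that. Confirmation therefore takes one quarter of the information that the search takes.

The difficulty is to use nearly all observations for both tasks while keeping (1). Moreover, near the threshold some change-points can be located only to within a fixed fraction of $\ell$.

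### 1.1 Main results: Theory

Two information numbers appear. The first is the Fisher information in the form of Huber (1981),

$$I=\sup\Big\{\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF}:\ \psi\in C_c^1(\mathbb R),\ \int\psi^2\,dF>0\Big\}\in(0,\infty].$$

For the second, let $\mathrm{kl}(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$ and define

$$\mathcal D(\Delta)=\min_{0\le u\le\Delta}\big\{\mathrm{kl}(\beta,F(u))+\mathrm{kl}(\beta,F(u-\Delta))\big\}.\tag{2}$$

This is the relative entropy needed to give the two sides of a jump a common $\beta$-quantile.

**Assumption 1.** In Model 2, $F$ is fixed and, as $n\to\infty$,

$$N\to\infty,\qquad \frac{\log K}{L}\to\kappa\in(0,1],\qquad\frac{\ell\Delta^2}{L}\to c\in(0,\infty).$$

In addition, one of the following holds:

- (A) $\Delta\to0$, and $F$ is differentiable at $0$ with $F'(0)>0$;
- (B) $\Delta>0$ is fixed, and $F$ is normal.

Put $J=\lim4\mathcal D(\Delta)/\Delta^2$. In case (A), a Taylor expansion gives

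$$J=\frac{F'(0)^2}{\beta(1-\beta)},$$

the Fisher information of a sign, and $J\le I$. With $1/\infty=0$, define

$$c_{\rm or}=\frac{\max\{2(1+\sqrt\kappa)^2,\,16\kappa\}}{I},\qquad c^*=\max\Big\{c_{\rm or},\,\frac{4\kappa}{J}\Big\}.$$

**Theorem 1.1** (Exact threshold). *There is a selector $\hat S^*$, depending only on $n$, $\beta$ and $\alpha$, that has level $\alpha$ for every $n$. Under Assumption 1 the following hold, with suprema and infima over $\vartheta\in\Sigma(\ell,\Delta,K)$.*

*(a) If $c>c^*$, then $\sup_\vartheta\mathbb P(\hat S^*<S(\vartheta))\to0$. This remains true for $\alpha=\alpha_n\to0$ with $\log(1/\alpha_n)=o(L)$, and then $\inf_\vartheta\mathbb P(\hat S^*=S(\vartheta))\to1$.*

*(b) If $c<c^*$, then every sequence of level $\alpha$ selectors satisfies*

$$\limsup_{n\to\infty}\ \inf_\vartheta\mathbb P\big(\hat S=S(\vartheta)\big)\le\alpha,$$

*even if it depends on $F,\ell,\Delta$ and $K$.*

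The next result gives the benchmark without the constraint (1).

**Theorem 1.2** (Oracle threshold). *Suppose Assumption 1 holds, and allow selectors to depend on $F,\ell,\Delta$ and $K$. If $c>c_{\rm or}$, some sequence of selectors satisfies $\inf_\vartheta\mathbb P(\hat S=S(\vartheta))\to1$. If $c<c_{\rm or}$, this infimum tends to $0$ for every sequence.*

Comparing the two formulas gives a phase transition.

**Corollary 1.3** (The one-quarter rule). *Under Assumption 1, $c^*=c_{\rm or}$ if and only if*

$$\frac JI\ \ge\ \min\Big\{\frac14,\ \frac{2\kappa}{(1+\sqrt\kappa)^2}\Big\}.$$

*For $\kappa=1$ and $I<\infty$, the price of (1) is $c^*/c_{\rm or}=\max\{1,I/(4J)\}$.*

For normal noise in case (A), the guarantee is thus free for all $\beta\in[0.06,0.94]$. For the median it is also free in case (B). Indeed, for unit variance the bound $4\Phi(x)(1-\Phi(x))\le e^{-x^2/2}$ gives $\mathcal D(\Delta)\ge\Delta^2/8$, so $J/I\ge1/2$.

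MQS itself does not reach the threshold, except possibly when $\kappa=1$ and $I=J$.

**Proposition 1.4.** *Suppose Assumption 1(A) holds, $\alpha$ is fixed, and $c<4(1+\sqrt\kappa)^2/J$. Then, for some signals in $\Sigma(\ell,\Delta,K)$, the MQS selector underestimates $S(\vartheta)$ with probability at least $1-\alpha-o(1)$.*

### 1.2 Related work

Minimising the number of segments under a multiscale constraint is the method of Frick, Munk and Sieling (2014), which builds on Dümbgen and Spokoiny (2001). MQS is its version for signs. Fryzlewicz (2021) derives intervals of significance from residual signs, and Liu and Li (2024) replace global by local error control. These three quantile methods judge a candidate by its residual signs. Theorem 1.1 optimises over all procedures that satisfy (1).

For Gaussian noise, the sharp constant for one bump appears in Arias-Castro, Donoho and Huo (2005) and Chan and Walther (2013). Verzelen et al. (2023) obtain optimal rates for multiple changes. Jang and Walther (2024) study sharp detection constants that depend on the number of changes. The expression $(1+\sqrt\kappa)^2$ is familiar from exact support recovery (Butucea et al., 2018). Theorem 1.2 belongs to this line of work, and we prove it because we need it for general noise. Our main contribution is the third term $4\kappa/J$, together with the fact that the costs combine as a maximum.

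Rank and permutation scans can come close to oracle power under symmetry or exchangeability (Rohde, 2008; Arias-Castro et al., 2018). Hore and Ramdas (2026) bound the number of changes from below when each segment is exchangeable. The QSR-model has neither symmetry nor exchangeability.

We use several known devices. Learning test weights on other folds is the cross-weighting of Ignatiadis and Huber (2021). Averaging evidence over folds appears in Wasserman, Ramdas and Balakrishnan (2020) and Vovk and Wang (2021). Exponential weights are used for their stability, as in McSherry and Talwar (2007). Our lower bound starts from the least favourable law behind the optimality of the sign test (Lehmann and Romano, 2005, Section 3.8).

## 2 Theory

Section 2.1 defines $\hat S^*$. Section 2.2 states separate results on confirming and on finding changes. The proofs are in Appendix A.

### 2.1 Multiscale procedure

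Write $[n]=\{1,\dots,n\}$. The *counting function* $C_g(i)$, for $i\in\mathbb Z$, is the number of change-points of $g$ that are at most $i$.

**Local statistics.** For nonempty $G\subset[n]$ let

$$X_G(g)=|G|^{-1/2}\max\Big\{0,\ \sum_{i\in G}(\mathbb 1\{Z_i<g_i\}-\beta),\ \sum_{i\in G}(\beta-\mathbb 1\{Z_i\le g_i\})\Big\},$$

and put $X_\emptyset(g)=0$.

**Designs.** A *design* $\omega$ consists of integers $B\ge2$, $h$ and $w$, with $B\mid h$ and $h\mid w$, together with $B$ pilots.

- The *folds* are $A_b=\{i\in[n]:i\equiv b\bmod B\}$, for $b=1,\dots,B$.
- The *bins* of length $h$ are the sets $\{jh+1,\dots,(j+1)h\}$, for $j\in\mathbb Z$.
- The *windows* are $W_t=\{tw+1,\dots,(t+1)w\}$.
- The *double windows* are $U_t=W_t\cup W_{t+1}$, for $-1\le t<\lceil n/w\rceil$. Their number is denoted by $T$.
- The *pilot* $\hat C_b$ is a counting function computed from the observations outside $A_b$.

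For a candidate $g$, let $d_{b,t}$ be the fraction of points $i\in W_t$ with $\hat C_b(i)>C_g(i)$. Define

$$s_{b,t}=\min\{1-d_{b,t},\,d_{b,t+1}\},\qquad\pi_b(t;g)=\frac{(2T)^{4s_{b,t}}}{\sum_{t'}(2T)^{4s_{b,t'}}}.\tag{3}$$

The weight $\pi_b(t;g)$ is large where the count of $g$ falls behind that of the pilot. The evidence against $g$ is

$$E_\omega(g)=\frac1{3B}\sum_{b=1}^B\sum_t\pi_b(t;g)\,\frac h{2w}\sum_{\text{bins }H\subset U_t}\exp\big(X_{H\cap A_b}(g)^2\big).\tag{4}$$

Given countably many designs and weights $p_\omega$ with $\sum p_\omega\le1$, set

$$E(g)=\sum_\omega p_\omega E_\omega(g),\qquad\hat S=\min\{S(g):g\in\mathbb R^n,\ E(g)<1/\alpha\}.\tag{5}$$

The candidate $g=Z$ is always accepted. Also, $E(g)$ depends on $g$ only through its change-points and the signs of $Z_i-g_i$, so $\hat S$ is measurable.

**Theorem 2.1** (Overestimation error). *Every selector of the form (5) has level $\alpha$, whatever its pilots. The bound (1) holds even if the independent observations only satisfy $\mathbb P(Z_i<\vartheta_i)\le\beta\le\mathbb P(Z_i\le\vartheta_i)$.*

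**Location estimators.** Fix a countable set $\Psi\subset C_c^2(\mathbb R)$ that is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Take $\psi\in\Psi$ and rationals $r>0$ and $\mu$. Given a sample with empirical $\beta$-quantile $\hat q$, return the smallest $u\in[\hat q-2r,\hat q+2r]$ at which the average of $\psi(Z_i-u)$ equals $\mu$. If there is none, return $\hat q$. These estimators and the sample mean form a countable list.

**Pilots.** A pilot for fold $b$ is specified by a length $\ell$, integers $M$ and $m'$ with $m'B\mid\ell$, positive rationals $a_1,a_2,c'$, and an estimator from the list. Put

$$w=M\ell,\qquad h'=\ell/m',\qquad\Delta'=(c'L/\ell)^{1/2},\qquad V_t=W_{t-1}\cup\dots\cup W_{t+2}.$$

The pilot uses the bins $H\subset[n]$ of length $h'$. Let $Y_H$ be the estimate computed from $H\setminus A_b$. On any collection of these bins, use the norm $\|x\|^2=(h'/L)\sum_Hx_H^2$.

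1. *Flag* $t$ if $\min_{u\in\mathbb R}\|Y-u\|>a_1$ on the bins in $V_t$.
2. Call $g\in\Sigma(\ell,\Delta',N)$ *admissible* if both of the following hold:
   - whenever $U_t$ contains a change-point of $g$, the index $t$ is flagged;
   - for every flagged $t$, we have $\|Y-g\|\le a_2$ on those bins in $U_t$ where $g$ is constant.
3. Return the first counting function, in a fixed order, that belongs to an admissible $g$. If there is none, return $0$.

**The selector $\hat S^*$.** A *type* consists of $B,m,m',M,a_1,a_2,c'$, an estimator from the list, and a rational $q\in(0,1)$. Here $m$ is a further positive integer. Enumerate the types by $k=1,2,\dots$.

For type $k$ and $j\ge1$, let $\ell_{k,j}$ be the largest multiple of $mm'B$ not exceeding $nq^j$. If $\ell_{k,j}>0$, form the design with $h=\ell_{k,j}/m$, $w=M\ell_{k,j}$, and the above pilots for length $\ell_{k,j}$. Give it weight $2^{-k-1}j^{-2}$. The resulting selector (5) is $\hat S^*$.

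### 2.2 Consistency results and lower bounds

The next two theorems hold for every $F$ in Model 2 and every jump size. They identify $\ell\mathcal D(\Delta)=\log K$ as the boundary for confirming changes. The first concerns a single signal, so it applies even to selectors tailored to that signal.

**Theorem 2.2** (Limit of confirmation). *Consider Model 2 with $\ell,K\to\infty$, and suppose that $\ell\mathcal D(\Delta)\le(1-\varepsilon)\log K$ for a fixed $\varepsilon\in(0,1)$. There are signals $\vartheta^{(n)}\in\Sigma(\ell,\Delta,K)$ at which every sequence of level $\alpha$ selectors satisfies*

$$\mathbb P\big(\hat S\ge S(\vartheta^{(n)})\big)\le\alpha+o(1).$$

Call a pilot *$\eta$-accurate* if it differs from $C_\vartheta$ on at most a fraction $\eta$ of each window $W_t$, for $-1\le t\le\lceil n/w\rceil$. This allows individual change-points to be misplaced by a distance of order $\ell$.

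**Theorem 2.3** (Confirmation with any accurate pilot). *Fix $\beta$, $\varepsilon\in(0,1]$, $c_0>0$ and $B\ge2$. There are integers $m,M_0$ and numbers $\eta,\rho>0$ such that, for each integer $M\ge M_0$, there are constants $C,N_0$ with the following property. Consider Model 2 with*

$$N\ge N_0,\qquad\ell\ge c_0L,\qquad mB\mid\ell,\qquad\ell\mathcal D(\Delta)\ge\log K+\varepsilon L.$$

*Let $\omega$ be any design with $B$ folds, $h=\ell/m$ and $w=M\ell$. Then*

$$\mathbb P\Big(\text{all pilots are }\eta\text{-accurate, and }\min_{g:\,S(g)<S(\vartheta)}E_\omega(g)<N^\rho\Big)\le CN^{-\varepsilon/2}.$$

Accurate pilots exist down to the oracle threshold.

**Theorem 2.4** (Accurate pilots). *Suppose Assumption 1 holds, with the condition on $c$ replaced by $\liminf\ell\Delta^2/L\ge c_1>c_{\rm or}$. One can choose $B,a_1,a_2,c'$ and an estimator, depending only on $F,\kappa,c_1$ and the case (A) or (B), with the following property.*

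*For every $\eta>0$, all sufficiently large fixed $M$ and $m'$, and $m'B\mid\ell$, all $B$ pilots are $\eta$-accurate with probability tending to one, uniformly over $\Sigma(\ell,\Delta,K)$.*

**Remark 2.5.** A single fold holds only a fraction $1/B$ of the signs. Nevertheless, Theorem 2.3 loses no factor $B$, because a missing change goes unnoticed only if the signs in *every* fold conceal it. For this to help, all folds must inspect the same places. The weights (3) ensure this up to a factor $N^{8\eta}$. Choosing one best window for each fold would not.

## 3 Discussion

In the settings considered here, signs determine the cost of confirming a change, while the full likelihood determines the cost of finding it. Since a poor pilot cannot invalidate (5), many pilots can be tried at once. This is why $\hat S^*$ needs no knowledge of the noise law or the signal class.

**Computation.** The construction is meant to identify the threshold. Its constants are large, and we claim neither an efficient algorithm nor an advantage at moderate sample sizes.

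**Other regimes.** We have not treated the boundary $c=c^*$ or the case $\kappa=0$. For jumps of fixed size in non-normal noise, Theorems 2.2 and 2.3 apply, but we have not determined when accurate pilots exist.

**Dependence.** Theorem 2.1 uses independence between folds. If only the conditional quantiles given the past are specified, weights cannot in general be learned from later observations. We do not know the threshold in that model.

## Appendix A. Proofs

### A.1 Auxiliary results

The first lemma is deterministic. It shows that a count cannot fall behind for long without a misfit as large as that of one missing change.

**Lemma A.1.** *Let $0<\gamma\le1/8$, $M\ge\gamma^{-2}$ and $w=M\ell$. Let all segments of $\vartheta$ have length at least $\ell$, and let $g\in\mathbb R^n$. Call $i$ high if $C_\vartheta(i)>C_g(i)$, and low otherwise. Suppose that at least a fraction $4\gamma$ of $W_t$ is low and at least a fraction $4\gamma$ of $W_{t+1}$ is high.*

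*Then there are at most $1/\gamma$ change-points $\tau_j$ of $\vartheta$, and integers $r_j\in[\gamma\ell,\ell]$ with $\sum_jr_j\ge(1-2\gamma)\ell$, such that the intervals*

$$\{\tau_j-r_j,\dots,\tau_j+r_j-1\}$$

*are disjoint subsets of $U_t\cap[n]$ on each of which $g$ is constant.*

*Proof.* List in increasing order the points $\tau_j$ such that $\tau_j-1$ is low, $\tau_j$ is high, and both lie in $U_t$. At such a point $C_\vartheta-C_g$ moves from $0$ to $1$, so $\vartheta$ jumps and $g$ does not.

Within $U_t$, consider the maximal low run ending at $\tau_j-1$ and the maximal high run starting at $\tau_j$. Let $x_j$ and $y_j$ be their lengths, each truncated at $\ell$. Put $r_j=\min(x_j,y_j)$.

The signal $\vartheta$ has no other change-point at distance less than $\ell$ from $\tau_j$. A jump of $g$ inside $\{\tau_j-x_j,\dots,\tau_j+y_j-1\}$ would therefore interrupt one of the two runs. So $g$ is constant on this interval. These intervals are disjoint, and they lie in $[n]$ because the first and last segments have length at least $\ell$. Since $\tau_{j+1}-\tau_j\ge\ell$, we also have

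$$y_j+x_{j+1}\ge\ell.\tag{6}$$

*Case 1: there are $i\le k$ with $x_i,y_k\ge(1-\gamma)\ell$.* Choose them with $k-i$ minimal. Minimality and (6) give $r_j\ge\gamma\ell$ for $i\le j\le k$. Moreover, by (6),

$$\sum_{j=i}^kr_j\ge\sum_{j=i}^k(x_j+y_j-\ell)\ge x_i+y_k-\ell\ge(1-2\gamma)\ell.$$

*Case 2: there are no such $i,k$.* A low run meeting $W_t$ precedes every high run meeting $W_{t+1}$. Hence either all listed low runs meeting $W_t$ are shorter than $(1-\gamma)\ell$, or all listed high runs meeting $W_{t+1}$ are. The two cases are symmetric, so assume the first.

These low runs cover the low points of $W_t$, because $W_{t+1}$ contains a high point. There are at most $M+1\le2M$ of them. Those shorter than $\gamma\ell$ cover at most $2\gamma M\ell$ points. Thus at least $2\gamma M\ge2/\gamma$ of them have $x_j\ge\gamma\ell$. With at most one exception, the next low run also meets $W_t$, and then (6) gives $y_j\ge\gamma\ell$. So at least $1/\gamma$ indices have $r_j\ge\gamma\ell$.

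In both cases, take a minimal subfamily whose sum is at least $(1-2\gamma)\ell$. It has at most $1/\gamma$ members. ∎

We use the lemma together with a rounding step. Suppose the bins have length at most $\gamma^2\ell/2$. Discarding incomplete bins removes at most $\gamma^2\ell\le\gamma r_j$ points from each side of $\tau_j$. We can therefore choose a union of bins on each side, of the same size $n_j$ on both sides, such that

$$\sum_jn_j\ge(1-3\gamma)\ell.\tag{7}$$

The signal $\vartheta$ is constant on each of these unions.

Next, write $\mathrm{kl}_+(x,p)=\mathrm{kl}(x,p)\mathbb 1\{p>x\}$ and $\mathrm{kl}_-(x,p)=\mathrm{kl}(x,p)\mathbb 1\{p<x\}$.

**Lemma A.2.** *Let $\lambda(p)=\log\frac{p(1-\beta)}{\beta(1-p)}$. There is $c_\beta>0$ such that*

$$\mathrm{kl}(\beta,p)\ge c_\beta\min\{|\lambda(p)|,\lambda(p)^2\}\quad\text{for }0<p<1.\tag{8}$$

*For $\gamma\in(0,1)$ there are $\delta_0,C_1>0$, depending only on $\beta$ and $\gamma$, such that for all $0\le\delta\le\delta_0$ and $u\in\mathbb R$,*

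$$\mathrm{kl}_+(\beta+\delta,F(u))+\mathrm{kl}_-(\beta-\delta,F(u-\Delta))\ge(1-\gamma)\mathcal D(\Delta)-C_1\delta^2.\tag{9}$$

*Proof.* We have $\mathrm{kl}(\beta,p)=\log(1-\beta+\beta e^\lambda)-\beta\lambda$. This function of $\lambda$ is convex. At $0$ it has value and derivative zero, and a positive second derivative. This gives (8).

Let $\beta<p<1$. The function $\mathrm{kl}_+(\cdot,p)$ is convex, with derivative $-\lambda$ at $\beta$. For $\delta\le\gamma c_\beta$, treating $\lambda\le1$ and $\lambda>1$ separately in (8), we get

$$\mathrm{kl}_+(\beta+\delta,p)\ge\mathrm{kl}_+(\beta,p)-\delta\lambda\ge(1-\gamma)\,\mathrm{kl}_+(\beta,p)-\frac{\delta^2}{4\gamma c_\beta}.$$

The resulting bound is trivial for $p\le\beta$. It also holds for $p=1$ if $\delta<1-\beta$. The same argument applies to $\mathrm{kl}_-$. Finally, by monotonicity, $\mathrm{kl}_+(\beta,F(u))+\mathrm{kl}_-(\beta,F(u-\Delta))$ attains its minimum in $[0,\Delta]$, and this minimum is $\mathcal D(\Delta)$. ∎

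**Lemma A.3.** *Let $P_0,P_1$ be sequences of probability measures such that, for some $r>0$ and all $s\in(0,1)$,*

$$\frac1L\log\int dP_0^{1-s}dP_1^s\to-s(1-s)r.$$

*If $a,b>0$ and $\sqrt r<\sqrt a+\sqrt b$, then $\int\min(N^adP_0,N^bdP_1)\ge N^\sigma$ for some $\sigma>0$ and all large $n$.*

*Proof.* Take $s=\sqrt a/(\sqrt a+\sqrt b)$, so that $s^2r<a$ and $(1-s)^2r<b$. Let $P_s$ be the probability measure proportional to $dP_0^{1-s}dP_1^s$. Apply Chernoff's bound under $P_s$, using the hypothesis at points on either side of $s$. It shows that $L^{-1}\log(dP_1/dP_0)\to(2s-1)r$ in $P_s$-probability. Hence, on a set of $P_s$-probability tending to one,

$$\frac{dP_0}{dP_s}=N^{-s^2r+o(1)},\qquad\frac{dP_1}{dP_s}=N^{-(1-s)^2r+o(1)}.$$

Integrating over this set proves the claim. ∎

**Lemma A.4.** *Let $F$ be as in Model 2 and let $0<I_1<I$. There are an estimator $Y$ in our list and constants $u_0\in\mathbb R$ and $C,t_0>0$ such that, for every sample $\theta+\xi_1,\dots,\theta+\xi_\nu$,*

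$$\mathbb P(|Y-\theta-u_0|\ge t)\le Ce^{-I_1\nu t^2/2}\quad\text{for }0\le t\le t_0.$$

*For normal $F$, the sample mean satisfies this for all $t\ge0$.*

*Proof.* The normal case is immediate. In general, take $\theta=0$ by equivariance. Choose $\psi\in\Psi$ with $\int\psi'dF>0$ and $(\int\psi'dF)^2>I_1\int\psi^2dF$. Let $\phi(u)=\mathbb E\psi(\xi_1-u)$, and let $\hat\phi$ be its empirical version.

By continuity there are a rational $r>0$ and numbers $a,v>0$ with $a^2/v>I_1$ such that

$$\phi'(u)\le-a\quad\text{and}\quad\mathbb E\psi(\xi_1-u)^2\le v\qquad\text{for }|u|\le3r.$$

Choose a rational $\mu=\phi(u_0)$ with $|u_0|<r/2$.

By Hoeffding's inequality, the following hold outside an event of probability at most $Ce^{-\nu/C}$:

- $|\hat q|\le r$;
- $\hat\phi(-r)>\mu>\hat\phi(r)$;
- $\hat\phi'<0$ on $[-3r,3r]$.

For the last property it suffices to control $\hat\phi'$ on a finite grid, since $\psi''$ is bounded.

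When all three hold, $Y$ is the unique root of $\hat\phi=\mu$ in $[-3r,3r]$. For $t\le r$, the event $Y\ge u_0+t$ then implies $(\hat\phi-\phi)(u_0+t)\ge at$. By Bernstein's inequality this has probability at most $\exp\{-\nu a^2t^2/(2v+Ct)\}$. The lower tail is treated in the same way. Taking $t_0$ small completes the proof. ∎

### A.2 Proofs of Section 2

**Proof of Theorem 2.1.** Hoeffding's inequality gives $\mathbb P(X_G(\vartheta)^2>x)\le2e^{-2x}$. Hence

$$\mathbb E\exp\big(X_G(\vartheta)^2\big)\le1+\int_0^\infty2e^{-x}dx=3.$$

The weights $\pi_b(\cdot\,;\vartheta)$ sum to one and are independent of the observations in $A_b$. Each double window contains $2w/h$ bins. Thus $\mathbb EE_\omega(\vartheta)\le1$, and so $\mathbb EE(\vartheta)\le1$. By Markov's inequality, $\vartheta$ is accepted in (5) with probability at least $1-\alpha$. In that case $\hat S\le S(\vartheta)$. ∎

**Proof of Theorem 2.2.** Let $\vartheta^{(n)}$ begin with $\nu=\lfloor K/2\rfloor-1$ blocks. Each block consists of $\ell$ values $0$ followed by $\ell$ values $\Delta$. The remaining values are $0$. Denote the law of the data by $P$.

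Let $u$ attain the minimum in (2), and put $p_i=P(Z_i\le u)$. Since $\mathcal D(\Delta)$ is finite, $0<p_i<1$. Define $dQ_j=R_j\,dP$, where

$$R_j=\prod_{i\in\text{block }j}\Big(\frac\beta{p_i}\mathbb 1\{Z_i\le u\}+\frac{1-\beta}{1-p_i}\mathbb 1\{Z_i>u\}\Big).$$

Under $Q_j$ the observations are independent, and those in block $j$ have the unique $\beta$-quantile $u$. The quantile sequence has thus lost at least one change-point. By (1),

$$Q_j\big(\hat S\ge S(\vartheta^{(n)})\big)\le\alpha.\tag{10}$$

Under $Q_j$, the variable $\log R_j$ has mean $\ell\mathcal D(\Delta)$. By (8), its variance is

$$\ell\beta(1-\beta)\big\{\lambda(F(u))^2+\lambda(F(u-\Delta))^2\big\}\le C\ell\big\{\mathcal D(\Delta)+\mathcal D(\Delta)^2\big\}=o(\log^2K).$$

Hence $Q_j(R_j>K^{1-\varepsilon/2})\to0$.

Under $P$, the $R_j$ are i.i.d. with mean one. Truncating them at $K^{1-\varepsilon/2}$ gives

$$\mathbb E_P\Big|\frac1\nu\sum_jR_j-1\Big|\le2Q_1(R_1>K^{1-\varepsilon/2})+\big(K^{1-\varepsilon/2}/\nu\big)^{1/2}\to0.$$

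So the total variation distance between $P$ and $\nu^{-1}\sum_jQ_j$ tends to zero. Averaging (10) over $j$ proves the theorem. ∎

**Proof of Theorem 2.3.**

*Step 1: constants.* Put $\gamma=\varepsilon/40$, $m=\lceil2\gamma^{-2}\rceil$ and $M_0=\lceil\gamma^{-2}\rceil$. Take $\delta_0,C_1$ from Lemma A.2. Choose $\rho>0$ with

$$3\rho mB\le\min\{c_0\delta_0^2,\ \varepsilon/(4C_1)\},$$

and set $\eta=\rho/8$ and $\delta^2=3\rho mBL/\ell$. Then $\delta\le\delta_0$ and $C_1\ell\delta^2\le\varepsilon L/4$. None of $m,\rho,\eta$ depends on $M$.

*Step 2: an event that does not involve the candidate.* A *pattern* is a family of at most $1/\gamma$ pairs $(G_j^-,G_j^+)$ with the following properties:

- all the sets are disjoint unions of bins, contained in $U_t\cap[n]$ for one $t$;
- $|G_j^-|=|G_j^+|=n_j$, and (7) holds;
- $\vartheta$ is constant on each set, and its value on $G_j^+$ exceeds that on $G_j^-$ by at least $\Delta$.

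At most $2K$ double windows contain a change-point, and each contains $2Mm$ bins. So there are at most $C_2K$ patterns, where $C_2$ depends only on $M,m,\gamma$.

Call a pattern *masked* if there are real numbers $v_j$ such that, for every $j$,

$$\#\{i\in G_j^-:Z_i<v_j\}\le(\beta+\delta)n_j,\qquad\#\{i\in G_j^+:Z_i\le v_j\}\ge(\beta-\delta)n_j.\tag{11}$$

To bound the probability of this event, define

$$\begin{aligned}\zeta_j^-&=\sup\big\{n_j\,\mathrm{kl}_+(\beta+\delta,F(u)):\ \#\{i\in G_j^-:\xi_i<u\}\le(\beta+\delta)n_j\big\},\\\zeta_j^+&=\sup\big\{n_j\,\mathrm{kl}_-(\beta-\delta,F(u)):\ \#\{i\in G_j^+:\xi_i\le u\}\ge(\beta-\delta)n_j\big\}.\end{aligned}$$

For $x\ge0$, the event $\zeta_j^\pm>x$ is a union of nested events indexed by $u$. By Chernoff's bound for the binomial distribution, each has probability at most $e^{-x}$. Hence $\mathbb P(\zeta_j^\pm>x)\le e^{-x}$, and $\mathbb Ee^{(1-\gamma)\zeta_j^\pm}\le1/\gamma$. These variables are independent.

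Suppose (11) holds, and let $u$ be $v_j$ minus the value of $\vartheta$ on $G_j^-$. Then $u$ is allowed in the first supremum and $u-\Delta$ in the second. By (9) and (7),

$$(1-\gamma)\sum_j(\zeta_j^-+\zeta_j^+)\ge(1-5\gamma)(\log K+\varepsilon L)-\frac{\varepsilon L}4\ge\log K+\frac{\varepsilon L}2.$$

The last step uses $\log K\le L$. By Markov's inequality, a given pattern is masked with probability at most $\gamma^{-2/\gamma}K^{-1}N^{-\varepsilon/2}$. Therefore, outside an event of probability $CN^{-\varepsilon/2}$, no pattern is masked.

*Step 3: evidence against every candidate.* Assume that no pattern is masked and that all pilots are $\eta$-accurate. Let $S(g)<S(\vartheta)$. Define $d_t,s_t,\pi(t)$ as in (3), with $C_\vartheta$ in place of the pilot.

We have $d_{-1}=0$ and $d_{\lceil n/w\rceil}=1$. At the first $t$ with $d_{t+1}\ge1/2$, we therefore have $s_t\ge1/2$. It follows that

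$$\pi\{t:s_t<1/4\}\le\frac{T\cdot2T}{(2T)^2}=\frac12.\tag{12}$$

Accuracy gives $|s_{b,t}-s_t|\le\eta$. Since $2T\le N$ for large $N$,

$$\pi_b(t;g)\ge(2T)^{-8\eta}\pi(t)\ge N^{-\rho}\pi(t)\quad\text{for all }b,t.\tag{13}$$

Now let $s_t\ge1/4$. Lemma A.1 and (7) give a pattern in $U_t$ such that $g$ takes a single value $v_j$ on each $G_j^-\cup G_j^+$. Suppose that $X_{H\cap A_b}(g)\le\delta\sqrt{h/B}$ for every bin $H$ of this pattern and every $b$. Summing over bins and folds would then give (11), which is excluded. Hence some bin $H\subset U_t$ and some $b$ satisfy

$$X_{H\cap A_b}(g)^2>\delta^2h/B=3\rho L.$$

Keep one such term of (4) for each $t$ with $s_t\ge1/4$. By (12) and (13),

$$E_\omega(g)\ge\frac{N^{-\rho}N^{3\rho}}{12BMm}\ge N^\rho$$

for large $N$. ∎

**Proof of Theorem 2.4.**

*Step 1: constants and noise bounds.* Choose $I_1<I$ and $B$ such that $I_0=(1-1/B)I_1$ satisfies

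$$I_0c_1>\max\{2(1+\sqrt\kappa)^2,16\kappa\}.$$

Then choose rationals $a_1,a_2$ and $c'<c_1$ with

$$I_0a_1^2>2,\qquad I_0a_2^2>2\kappa,\qquad(a_1+a_2)^2<c',\qquad8a_2^2<c'.\tag{14}$$

Take the estimator from Lemma A.4, using the mean in case (B). For large $n$ we have $\Delta'\le\Delta$, so $\bar\vartheta=\vartheta+u_0$ belongs to $\Sigma(\ell,\Delta',N)$.

Fix a fold $b$. Call a bin *pure* if $\vartheta$ is constant on it. On pure bins the errors $e_H=Y_H-\bar\vartheta_H$ are independent. By Lemma A.4, the variables $I_0h'\min(e_H^2,t_0^2)/2$ have tails bounded by $Ce^{-x}$. They therefore have bounded exponential moments of every fixed order below one.

In case (A) we have $h'/L\to\infty$, and in case (B) we may take $t_0=\infty$. So for fixed $a$ and large $n$, truncation at $t_0$ does not affect the event $\|e\|>a$. Each $V_t$ contains at most $4Mm'$ bins. Markov's inequality thus gives

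$$\mathbb P\big(\|e\|>a\text{ on the pure bins in }V_t\big)\le N^{-I_0a^2/2+o(1)},$$

uniformly in $t$ and $\vartheta$.

There are $O(N)$ indices $t$, and at most $4K$ of the sets $V_t$ contain a change-point. By (14), the following hold with probability tending to one:

- (i) $\|e\|\le a_1$ on the pure bins in every $V_t$;
- (ii) $\|e\|\le a_2$ on the pure bins in every $V_t$ that contains a change-point.

We assume (i) and (ii) from now on.

*Step 2: $\bar\vartheta$ is admissible.* By (i), an index $t$ is flagged only if $V_t$ contains a change-point. By (ii), $\bar\vartheta$ then meets the second admissibility condition.

For the first condition, let $U_t$ contain a change-point $\tau$. Divide $V_t\cap[n]$ into the maximal pieces on which $\vartheta$ is constant. Their total length is at least $M\ell$. The interior pieces, and the two pieces adjacent to $\tau$, have length at least $\ell$. Each of them therefore contains at least $m'-2$ bins.

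If two adjacent pieces contain $x$ and $y$ bins, then for every $u$ they contribute at least $\Delta'^2xy/(x+y)$ to $\sum_H(\bar\vartheta_H-u)^2$. There are two cases.

- If there are at least six pieces, we use two disjoint adjacent pairs of interior pieces. They contribute at least $(m'-2)\Delta'^2$.
- Otherwise, some piece contains at least $Mm'/5-2$ bins. Its neighbour in the direction of $\tau$ contains at least $m'-2$.

Note that $h'm'\Delta'^2/L=c'$. In both cases we obtain a lower bound for $\min_u\|\bar\vartheta-u\|^2$ on the pure bins, and this bound tends to $c'$ as $M,m'\to\infty$. For large $M,m'$ it exceeds $(a_1+a_2)^2$. By (ii), $\min_u\|Y-u\|>a_1$ on the pure bins. Including the other bins only increases the norm, so $t$ is flagged.

*Step 3: every admissible $g$ is accurate.* Choose $\gamma\le\min(\eta,1)/8$ with $(1-3\gamma)c'>8a_2^2$. Let $M\ge\gamma^{-2}$ and $m'\ge2\gamma^{-2}$.

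Suppose that $C_\vartheta>C_g$ on at least a fraction $4\gamma$ of some window. Let $W_{t+1}$ be the first such window. Both counts vanish on $W_{-1}$, so $t\ge-1$, and Lemma A.1 applies to $\bar\vartheta$ and $g$ on $U_t$. In particular, $U_t$ contains a change-point of $\bar\vartheta$, so $t$ is flagged.

Both signals are constant on each of the bins selected in (7). On these bins,

$$\|\bar\vartheta-g\|^2\ge\frac1L\sum_j\frac{n_j\Delta'^2}2\ge\frac{(1-3\gamma)c'}2>4a_2^2.$$

But admissibility of both signals gives $\|\bar\vartheta-g\|\le2a_2$ there, a contradiction.

This argument used only that both signals are admissible, so their roles can be exchanged. Hence $C_g\ne C_\vartheta$ on at most a fraction $8\gamma\le\eta$ of each window. A union bound over the $B$ folds completes the proof. ∎

### A.3 Proofs of the main results

**Proof of Theorem 1.2.** Let $c>c_{\rm or}$. Round $\ell$ down to a multiple of $m'B$, and apply Theorem 2.4 with $\eta<1$. Counting functions are constant on the last window. An accurate pilot therefore gives the correct number of segments.

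Now let $c<c_{\rm or}$, so that $I<\infty$. Write $F_a$ for $F$ shifted by $a$. We first show that, for $s\in(0,1)$,

$$\log\int dF^{1-s}dF_a^s=-\tfrac12s(1-s)Ia^2(1+o(1))\quad\text{as }a\to0.\tag{15}$$

Finite $I$ implies that $F$ has an absolutely continuous density $f$ with $\int f'^2/f=I$ (Huber, 1981, Theorem 4.2). The location family is then differentiable in quadratic mean (Hájek, 1972). In particular,

$$a^{-2}\big(\sqrt{f_a}-\sqrt f\big)^2\to\frac{f'^2}{4f}\,\mathbb 1\{f>0\}\quad\text{in }L^1.$$

The function $(1-s)x^2+sy^2-x^{2-2s}y^{2s}$ lies between $0$ and $C(x-y)^2$ for $x,y\ge0$. It is asymptotic to $2s(1-s)(x-y)^2$ as $y\to x>0$. Substituting $x=\sqrt f$ and $y=\sqrt{f_a}$, we obtain (15) by uniform integrability. For normal $F$, (15) is exact for every $a$.

We use two priors. Each has $\nu$ blocks, which are independently *active* with probability $p$. Let $P_1$ and $P_0$ be the laws of an active and an inactive block.

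*Isolated bumps.* Take $\nu=\lfloor N/2\rfloor-1$ blocks of length $2\ell$, and $p=K/(4N)$. The signal equals $\Delta$ on the second half of each active block, and $0$ elsewhere. It belongs to $\Sigma(\ell,\Delta,K)$ with probability tending to one. If $Ic<2(1+\sqrt\kappa)^2$, then Lemma A.3 applies with $r=Ic/2$, $a=1$ and $b=\kappa$.

*Split segments.* Take $\nu=\lfloor K/3\rfloor-1$ blocks of length $3\ell$, and $p=1/2$. The values on the three thirds of a block are $(3\Delta,0,\Delta)$ if it is active, and $(3\Delta,\Delta/2,\Delta/2)$ otherwise. The remaining values are $3\Delta$. This signal always belongs to $\Sigma(\ell,\Delta,K)$. If $Ic<16\kappa$, then Lemma A.3 applies with $r=Ic/4$ and $a=b=\kappa$.

At least one of these two cases holds. In that case $\nu(1-p)=N^{a+o(1)}$ and $\nu p=N^{b+o(1)}$, and $S(\vartheta)$ determines the number of active blocks.

Given the data, the blocks are independently active with probabilities $q_j$. Under the marginal law of the data, the $q_j$ are i.i.d., and

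$$\mathbb E\sum_j\min(q_j,1-q_j)=\int\min\big(\nu(1-p)\,dP_0,\ \nu p\,dP_1\big)\to\infty.$$

The variance of this sum is at most its mean, so the sum tends to infinity in probability. Hence so does the posterior variance $\sum_jq_j(1-q_j)$ of the number of active blocks. By the Berry–Esseen theorem, the largest posterior probability of any single count tends to zero in probability. Thus the average success probability of every selector tends to zero. ∎

**Proof of Theorem 1.1.** The level follows from Theorem 2.1.

For (b), note that $\ell\mathcal D(\Delta)/L\to Jc/4$ and $\ell\to\infty$. Apply Theorem 2.2 if $c<4\kappa/J$, and Theorem 1.2 if $c<c_{\rm or}$.

For (a), choose the constants in the following order.

1. Take a rational $q\in(0,1)$ with $qc>c^*$.
2. Take $\varepsilon\in(0,1]$ with $qJc/4>\kappa+\varepsilon$, and $0<c_0<q\liminf\ell/L$.
3. Take $B,a_1,a_2,c'$ and the estimator from Theorem 2.4, with $c_1=qc$.
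4. Take $m,M_0,\eta,\rho$ from Theorem 2.3.
5. Take $M\ge M_0$ and $m'$ large enough for Theorem 2.4 with this $\eta$.

These choices specify one type $k$, which does not depend on $n$.

Let $j$ be minimal with $nq^j\le\ell$, and put $\ell'=\ell_{k,j}$. Then

$$j=O(L),\qquad q-o(1)\le\ell'/\ell\le1,\qquad\log(n/\ell')=L+O(1).$$

Also $\Sigma(\ell,\Delta,K)\subset\Sigma(\ell',\Delta,K)$. Theorems 2.3 and 2.4 therefore apply to this design, with $\ell'$ in place of $\ell$. With probability tending to one, uniformly in $\vartheta$, every $g$ with $S(g)<S(\vartheta)$ satisfies

$$E(g)\ge2^{-k-1}j^{-2}N^\rho=N^{\rho-o(1)}.$$

This eventually exceeds $1/\alpha$ whenever $\log(1/\alpha)=o(L)$. Hence $\hat S^*\ge S(\vartheta)$ on this event. ∎

**Proof of Proposition 1.4.** MQS accepts $g$ if the signs $\mathbb 1\{Z_i\le g_i\}$ pass a test on every interval where $g$ is constant. For given $n,\beta,\alpha$, this test depends only on the length of the interval and the sum of the signs. It is calibrated so that i.i.d. Bernoulli$(\beta)$ variables pass on all subintervals of $[n]$ with probability at least $1-\alpha$.

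Let $\mathcal A\subset\{0,1\}^{2\ell}$ consist of the vectors that pass on all their subintervals. Let $P_0$ be the i.i.d. Bernoulli$(\beta)$ law on $\{0,1\}^{2\ell}$. Considering disjoint blocks gives $P_0(\mathcal A)^{\lfloor N/2\rfloor}\ge1-\alpha$. Hence $NP_0(\mathcal A^c)=O(1)$.

Take the signal from the proof of Theorem 2.2. Let $P_1$ be the law of the signs $\mathbb 1\{Z_i\le\Delta/2\}$ on one block. Their success probabilities are $\beta\pm F'(0)\Delta/2+o(\Delta)$. A Taylor expansion shows that Lemma A.3 applies with $r=Jc/4$, $a=1$ and $b=\kappa$. Therefore

$$NP_0(\mathcal A^c)+N^\kappa P_1(\mathcal A)\ge N^\sigma.$$

There are $N^{\kappa+o(1)}$ independent blocks. So, with probability tending to one, the signs of some block lie in $\mathcal A$.

The true signal is accepted with probability at least $1-\alpha$. When both events occur, replace the signal on that block by the constant $\Delta/2$. The result is an accepted signal with one segment fewer. ∎

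## References

Arias-Castro, E., Castro, R. M., Tánczos, E. and Wang, M. (2018). Distribution-free detection of structured anomalies: permutation and rank-based scans. *J. Amer. Statist. Assoc.* 113.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* 23.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. B* 76.

Fryzlewicz, P. (2021). Robust Narrowest Significance Pursuit: inference for multiple change-points in the median. arXiv:2109.02487.

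Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.* 1.

Hore, R. and Ramdas, A. (2026). Distribution-free inference on the number of changepoints. arXiv:2609.08234.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. *J. R. Stat. Soc. B* 83.

Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. Preprint.

Jula Vanegas, L., Behr, M. and Munk, A. (2022). Multiscale quantile segmentation. *J. Amer. Statist. Assoc.* 117. arXiv:1902.09321.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Liu, Z. and Li, H. (2024). Multiscale quantile regression with local error control. arXiv:2403.11356.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *Proc. FOCS*.

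Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. *Ann. Statist.* 36.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* 117.
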